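\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\PCSP}{\Pi_2\mbox{-}\mathrm{CSP}}
\newcommand{\onto}{\twoheadrightarrow}
\newcommand{\tup}[1]{\mathbf{#1}}

\title{Short Proofs for Quantified Constraint Containment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We reprove the two containment theorems of Chen, Madelaine and Martin for
positive Horn logic, whose formulas are built from relational atoms and
equalities using $\wedge$, $\exists$ and $\forall$.

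The first theorem concerns finite structures $\cA$ and $\cB$. All positive Horn
sentences true on $\cA$ are true on $\cB$ iff this holds for the $\Pi_2$ ones,
iff $\cA^{|A|^{|B|}}$ has a surjective homomorphism to $\cB$. Our proof condenses
the original into two paragraphs. We add that the exponent can be lowered to
$|A|^{|B|-1}$, and that this is optimal when the signature may vary.

The second theorem says that entailment between positive Horn sentences, over all
structures, finite or infinite, is decidable. Here we give a different proof. One
recursively defined map turns a single play on the term model into a certificate
of polynomial size. This also yields membership in NP, a result of Bova and
Mogavero, without any use of unification.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{constraint satisfaction problem} (CSP) asks whether an existentially
quantified conjunction of atoms is true on a structure. Its containment questions
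were settled by Chandra and Merlin~\cite{CM}. Comparing two finite structures by
the sentences they satisfy, and comparing two sentences by their models, both come
down to finding a homomorphism. Once universal quantifiers are admitted we have
\emph{positive Horn} (pH) logic and the \emph{quantified constraint satisfaction
problem} (QCSP), and the two questions part company. Chen, Madelaine and
Martin~\cite{CMM} proved a theorem about each. We reprove both in full.

The \emph{model containment problem} asks, of finite structures $\cA$ and $\cB$,
whether every pH sentence true on $\cA$ is true on $\cB$. By~\cite{CMM}, this
happens exactly when $\cB$ is a surjective homomorphic image of
$\cA^{|A|^{|B|}}$, and it is enough to test $\Pi_2$ sentences. We prove this
without auxiliary lemmas, expansions by constants, or a correspondence between
sentences and structures. The saving here is one of length only: the harder
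direction uses the same sentence as~\cite{CMM}, and we claim no new idea for it.
What we add is the exact exponent. One may always take $|A|^{|B|-1}$, and for all
sizes $|A|,|B|\geq 2$ there is an example, over a suitable finite signature, in
which nothing smaller works.

The \emph{entailment problem} asks, of pH sentences $\varphi$ and $\psi$, whether
$\varphi\rightarrow\psi$ holds on all structures. It is shown in~\cite{CMM} to be
decidable in triple exponential time, and this is by far the longer of the two
proofs. It takes a winning strategy for $\psi$ on the term model of $\varphi$ and
normalises the whole game tree, using a surjective diagram lemma, three
substitution lemmas, a rank reduction and a comparison of four games.

We look at just one branch of that tree, on which each universal variable receives
a fresh constant. Every atom of $\psi$ on this branch is accounted for by one
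instance of $\varphi$, so only polynomially many applications of Skolem functions
matter. We keep those and overwrite all others by a constant. The surviving terms
are Skolem functions for $\psi$ on every model of $\varphi$, and they form an NP
certificate.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:models} treats model
containment, and Section~\ref{sec:entail} treats entailment. The last two are
independent of each other. Some remarks close the paper.

\medskip
\textbf{Related work}. The link between pH sentences and images of powers goes
back to Keisler~\cite{Keisler}. Writing down the diagram of a structure of
operations is the classical method of Geiger~\cite{Geiger} and Bodnarchuk et
al.~\cite{BKKR}; see~\cite{BBCJK} for quantified constraints. The form of the
sentence with explicit equalities is that of Madelaine and Martin~\cite{MM}. The
lower bounds on the exponent in~\cite{CMM,MM} are linear in $|A|$, and our example
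generalises one from~\cite{CMM}. We have not found the value $|A|^{|B|-1}$ in the
literature.

Bova and Mogavero~\cite{BM} proved that pH entailment is NP-complete and agrees
with entailment over finite structures. They work with models in which only
unifiable terms can be made equal. We do not reprove their result on finite
structures. For entailment over all structures, the shortest earlier route known
to us is to Skolemise $\varphi\wedge\neg\psi$, apply Herbrand's theorem, guess a
matching of atoms, and run a polynomial-time unification algorithm~\cite{PW}. That
route leaves the control of the terms to the theory of unification. Ours needs
neither Herbrand's theorem nor unification: the map~\eqref{eq:rho} below does this
work directly. Recently Chen~\cite{Chen} obtained an NP bound for a two-sorted
variant of the problem.

The term model we use is the one in~\cite{CMM}. Treating a universal variable as a
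fresh constant is standard in proof theory, and Kozen~\cite{Kozen} used term
models to place the validity of positive sentences in NP. Overwriting the subterms
that no pattern accounts for is close in spirit to the bound of Rusinowitch and
Turuani~\cite{RT} on the size of attacks on protocols. None of our upper bounds
depends on a result cited here.

\section{Global Preliminaries}\label{sec:prelim}

Signatures are finite and relational. A structure $\cA$ has a non-empty domain
$A$. An \emph{atom} is a formula $R(z_1,\ldots,z_n)$ or $z=z'$. A
\emph{homomorphism} is a map that preserves all relations, and so all conjunctions
of atoms. We write $\cA\onto\cB$ if there is a surjective one from $\cA$ to $\cB$.

For a non-empty set $I$, the \emph{power} $\cA^I$ has the functions $I\to A$ as
elements. An atom holds of such functions iff it holds of their values at every
$i\in I$. We write $\cA^r$ when $I=\{1,\ldots,r\}$, $r\geq 1$.

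A \emph{pH sentence} is built from atoms using $\wedge$, $\exists$ and $\forall$.
It is $\Pi_2$ if it has the form $\forall\tup{x}\exists\tup{y}\,P$ with $P$ a
conjunction of atoms. The set of pH sentences true on $\cA$ is $\QCSP(\cA)$, and
the subset of $\Pi_2$ sentences is $\PCSP(\cA)$. By prenexing and adding dummy
variables, a pH sentence can be rewritten in polynomial time as
\begin{equation}\label{eq:phi}
\varphi \;=\; \forall x_1\exists y_1\ldots\forall x_k\exists y_k\;
P(x_1,y_1,\ldots,x_k,y_k),
\end{equation}
where $k\geq1$ and $P$ is a possibly empty conjunction of atoms.

Given functions $g_i:M^i\to M$ for $1\leq i\leq k$, and a tuple $\tup{a}\in M^k$,
the corresponding \emph{play} is
\[
g[\tup{a}] \;:=\;
\bigl(a_1,\,g_1(a_1),\,a_2,\,g_2(a_1,a_2),\,\ldots,\,a_k,\,g_k(a_1,\ldots,a_k)\bigr).
\]
We call $g_1,\ldots,g_k$ \emph{Skolem functions} for $\varphi$ on $\cM$ if
$\cM\models P(g[\tup{a}])$ for all $\tup{a}\in M^k$. They exist iff
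$\cM\models\varphi$.

\section{The Model Containment Problem}\label{sec:models}

\subsection{Combinatorial characterisation}

\begin{thm}[\cite{CMM}]\label{thm:models}
For finite structures $\cA$ and $\cB$ of the same signature, the following are
equivalent.
\begin{enumerate}
\item[I.] $\cA^{|A|^{|B|}}\onto\cB$.
\item[II.] $\cA^r\onto\cB$ for some finite $r\geq 1$.
\item[III.] $\QCSP(\cA)\subseteq\QCSP(\cB)$.
\item[IV.] $\PCSP(\cA)\subseteq\PCSP(\cB)$.
\end{enumerate}
\end{thm}

\begin{proof}
The implications I $\Rightarrow$ II and III $\Rightarrow$ IV are immediate.

(II $\Rightarrow$ III.) Let $h:\cA^r\to\cB$ be a surjective homomorphism, and
choose a preimage $\hat b$ of each $b\in B$. Let $g_1,\ldots,g_k$ be Skolem
functions for $\varphi$ on $\cA$, and let them act coordinatewise on $A^r$. For
any $b_1,\ldots,b_k\in B$, the play $g[\hat b_1,\ldots,\hat b_k]$ satisfies $P$ in
every coordinate, so its image under $h$ satisfies $P$ in $\cB$. Thus the maps
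$(b_1,\ldots,b_i)\mapsto h(g_i(\hat b_1,\ldots,\hat b_i))$ are Skolem functions
for $\varphi$ on $\cB$.

(IV $\Rightarrow$ I.) Let $\cF:=\cA^{A^B}$, and for $b\in B$ let $\pi_b\in F$ be
the projection $\lambda\mapsto\lambda(b)$. Consider the $\Pi_2$ sentence
\[
\forall (x_b)_{b\in B}\ \exists (y_p)_{p\in F}\quad
\bigwedge_{b\in B} x_b=y_{\pi_b}\ \wedge
\bigwedge_{\cF\models R(p_1,\ldots,p_n)} R(y_{p_1},\ldots,y_{p_n}).
\]
It is true on $\cA$: when each $x_b$ has the value $\lambda(b)$, give $y_p$ the
value $p(\lambda)$. Hence it is true on $\cB$. There, give each $x_b$ the value
$b$, and let $h(p)$ be the witness for $y_p$. The conjuncts say that
$h:\cF\to\cB$ is a homomorphism with $h(\pi_b)=b$ for all $b\in B$.
\end{proof}

\begin{remark}
If $|A|\geq2$ then the $\pi_b$ are distinct, and the equalities can be avoided by
writing $x_b$ for $y_{\pi_b}$. In that case the theorem also holds for pH logic
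without equality.
\end{remark}

\subsection{The optimal exponent}

One factor of $|A|$ is wasted in I, because one element of $B$ is already the
image of a constant function.

\begin{prop}\label{prop:upper}
For finite $\cA$ and $\cB$, conditions I--IV are equivalent to
$\cA^{|A|^{|B|-1}}\onto\cB$.
\end{prop}

\begin{proof}
The new condition implies II. Conversely, assume IV and take $h:\cF\to\cB$ as
above. Fix $a\in A$, and let $o\in B$ be the image under $h$ of the constant
function with value $a$. The set $\Lambda:=\{\lambda\in A^B:\lambda(o)=a\}$ has
$|A|^{|B|-1}$ elements. For $\lambda\in A^B$, let $\lambda'\in\Lambda$ be
$\lambda$ with its value at $o$ reset to $a$. Sending $q$ to the function
$\lambda\mapsto q(\lambda')$ is a homomorphism $\cA^\Lambda\to\cF$. Its image
contains the constant functions and every $\pi_b$ with $b\neq o$, so its
composition with $h$ is surjective.
\end{proof}

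\begin{prop}\label{prop:lower}
For all $m,n\geq2$ there are a finite signature and structures $\cA,\cB$ with
$|A|=m$ and $|B|=n$ such that the least $r$ with $\cA^r\onto\cB$ is $m^{n-1}$.
\end{prop}

\begin{proof}
Put $k:=n-1$, $A:=\{1,\ldots,m\}$ and $B:=\{0,1,\ldots,k\}$. For each
$\lambda\in A^k$ take a $k$-ary symbol $R_\lambda$, and let
\[
R_\lambda^{\cA}:=A^k\setminus\{\lambda\},\qquad
R_\lambda^{\cB}:=B^k\setminus\{(1,\ldots,k)\}.
\]
The $k$ projections in $\cA^{A^k}$ are distinct and non-constant. Send the $i$th
to $i$, and all other elements to $0$. This map is surjective. The only tuple sent
to $(1,\ldots,k)$ is the tuple of projections, which fails $R_\lambda$ in
coordinate $\lambda$. So the map is a homomorphism, and $r=m^k$ suffices.

Conversely, given a surjective homomorphism $\cA^r\to\cB$, choose preimages
$p_1,\ldots,p_k$ of $1,\ldots,k$. The tuple $(p_1,\ldots,p_k)$ satisfies no
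$R_\lambda$. Hence every $\lambda\in A^k$ equals $(p_1(j),\ldots,p_k(j))$ for some
$j\leq r$, and $r\geq m^k$.
\end{proof}

\section{The Entailment Problem}\label{sec:entail}

Throughout this section $\varphi$ is as in~\eqref{eq:phi}, and
\[
\psi \;=\; \forall u_1\exists w_1\ldots\forall u_l\exists w_l\;
Q(u_1,w_1,\ldots,u_l,w_l),
\]
where $l\geq1$ and $Q$ is a conjunction of $m$ atoms. We write
$\models\varphi\rightarrow\psi$ if every model of $\varphi$, finite or infinite,
satisfies $\psi$.

As in~\cite{CMM}, we first dispose of equalities in $P$. Atoms $z=z$ can be
deleted. Consider an equality between $z$ and a variable $z'$ quantified after
$z$. If $z'$ is existential, replace it by $z$ throughout $P$ and delete the atom;
the new sentence is equivalent to the old. If $z'$ is universal, every model of
$\varphi$ has one element. A pH sentence holds on a one-element structure iff all
the relations it mentions are non-empty. So in this \emph{degenerate} case,
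$\models\varphi\rightarrow\psi$ iff every relation symbol of $\psi$ occurs in
$\varphi$. All of this takes polynomial time, and from now on \emph{$P$ has no
equalities}. They remain allowed in $Q$.

\subsection{The canonical model}

Let $T$ be the set of terms built from constants $c_1,c_2,\ldots$ and function
symbols $f_1,\ldots,f_k$, where $f_i$ has arity $i$. Each $f_i$ acts on $T$ by
forming terms, so every $\tup{s}\in T^k$ gives a play $f[\tup{s}]$. The
\emph{canonical model} $\cT$ has domain $T$, and a relational atom is true on it
iff it is a conjunct of $P(f[\tup{s}])$ for some $\tup{s}\in T^k$. Equality on
$\cT$ is identity of terms. By construction the $f_i$ are Skolem functions for
$\varphi$, so $\cT\models\varphi$.

\subsection{Characterisation}

\begin{defn}
A \emph{certificate} consists of terms $t_1,\ldots,t_l$ and $k$-tuples of terms
$\tup{s}^1,\ldots,\tup{s}^m$, all over the constants $c_1,\ldots,c_l$, such that
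\begin{enumerate}
\item[(a)] $t_i$ contains no constant other than $c_1,\ldots,c_i$; and
\item[(b)] for each $j\leq m$, the $j$th atom of $Q(c_1,t_1,\ldots,c_l,t_l)$ has
the form $t=t$ or is a conjunct of $P(f[\tup{s}^j])$.
\end{enumerate}
Its \emph{size} is the number of distinct subterms found in
$c_1,t_1,\ldots,c_l,t_l$ and in the plays $f[\tup{s}^j]$.
\end{defn}

\begin{thm}\label{thm:cert}
For $\varphi$ and $\psi$ as above, with $\varphi$ free of equalities, the
following are equivalent.
\begin{enumerate}
\item[(i)] $\models\varphi\rightarrow\psi$.
\item[(ii)] $\cT\models\psi$.
\item[(iii)] There is a certificate of size at most $l+km$.
\end{enumerate}
\end{thm}

\begin{proof}
(i $\Rightarrow$ ii.) This holds because $\cT\models\varphi$.

(ii $\Rightarrow$ iii.) Evaluate $\psi$ on $\cT$ once, from left to right. Give
$u_i$ a constant $d_i$ that occurs in none of the earlier values, and let $e_i$ be
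the witness for $w_i$. Then $\cT\models Q(d_1,e_1,\ldots,d_l,e_l)$. So for each
$j\leq m$ we can choose $\tup{r}^j\in T^k$ such that the $j$th atom of this
conjunction has the form $t=t$ or is a conjunct of $P(f[\tup{r}^j])$. Let $S$ be
the set of terms $f_i(r^j_1,\ldots,r^j_i)$ with $i\leq k$ and $j\leq m$. Define
$\rho:T\to T$ recursively by
\begin{equation}\label{eq:rho}
\rho(t):=
\begin{cases}
c_i & \text{if } t=d_i,\\
f_i(\rho(q_1),\ldots,\rho(q_i)) & \text{if } t=f_i(q_1,\ldots,q_i)\in S,\\
c_1 & \text{otherwise.}
\end{cases}
\end{equation}
We claim that $t_i:=\rho(e_i)$ and $\tup{s}^j:=\rho(\tup{r}^j)$ form the required
certificate, where $\rho$ acts on tuples entrywise.

By induction on $t$, for $n>1$ the term $\rho(t)$ contains $c_n$ only if $n\leq l$
and $t$ contains $d_n$. By freshness, $e_i$ contains no $d_n$ with $n>i$. This
gives (a).

The map $\rho$ sends $(d_1,e_1,\ldots,d_l,e_l)$ to $(c_1,t_1,\ldots,c_l,t_l)$. By
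the choice of $S$, it also sends each play $f[\tup{r}^j]$ to the play
$f[\tup{s}^j]$. Applying it to the arguments of the $j$th atom therefore
gives (b).

Finally, all the terms concerned lie in
$\rho(T)=\{c_1,\ldots,c_l\}\cup\rho(S)$. This set has at most $l+km$ elements, and
by~\eqref{eq:rho} it is closed under subterms.

(iii $\Rightarrow$ i.) Let $\cM\models\varphi$, and interpret $f_1,\ldots,f_k$ by
Skolem functions for $\varphi$ on $\cM$. Whatever values in $M$ are given to
$c_1,\ldots,c_l$, each $P(f[\tup{s}^j])$ is true, and hence by (b) so is
$Q(c_1,t_1,\ldots,c_l,t_l)$. By (a), the value of $t_i$ depends only on the values
of $c_1,\ldots,c_i$. Thus $t_1,\ldots,t_l$ define Skolem functions for $\psi$ on
$\cM$.
\end{proof}

\begin{ex}
Let $\varphi:=\forall x_1\exists y_1\,E(x_1,y_1)$ and
$\psi:=\forall u_1\exists w_1\forall u_2\exists w_2\,E(w_1,w_2)$. One possible
play on $\cT$ is $c_1,\ f_1^{100}(c_7),\ c_2,\ f_1^{101}(c_7)$. Its witnesses are
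deep, and they use a constant that was never played. Here
$S=\{f_1^{101}(c_7)\}$, so $\rho$ turns the play into
$c_1,\ c_1,\ c_2,\ f_1(c_1)$.
\end{ex}

\subsection{An algorithm for entailment}

\begin{thm}[\cite{CMM,BM}]\label{thm:np}
Given arbitrary pH sentences $\varphi$ and $\psi$, the problem of deciding whether
$\models\varphi\rightarrow\psi$ is in NP. In particular it is decidable in single,
and so in triple, exponential time.
\end{thm}

\begin{proof}
Normalise the sentences as above, answering at once in the degenerate case. By
Theorem~\ref{thm:cert}, it remains to guess and check a certificate of size at
most $l+km$.

Guess its subterms as a list of at most $l+km$ different entries. The list starts
with $c_1,\ldots,c_l$, and each later entry is a symbol $f_i$ with $i$ pointers to
earlier entries. By induction along the list, different entries denote different
terms. Guess pointers to the $t_i$ and to the $2k$ terms of each play
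$f[\tup{s}^j]$, and check that each such sequence has the form of a play. For (a),
compute the set of constants in every entry in one pass through the list. For (b),
compare pointers. The guess has polynomial length and the checks take polynomial
time.
\end{proof}

The problem is NP-hard already without universal quantifiers~\cite{CM}, so it is
NP-complete.

\section{Final Remarks}

\textbf{The model containment problem}. The signature in
Proposition~\ref{prop:lower} grows with both $m$ and $n$. We have not determined
the best exponent for a fixed signature, nor the exact complexity of the problem,
which was asked for in~\cite{CMM}.

\medskip
\textbf{The entailment problem}. It was observed in~\cite{CMM} that decidability
persists when $\psi$, but not $\varphi$, may contain disjunctions. Our proof gives
membership in NP there too. Add to the certificate a set $J$ of atoms of $Q$ whose
truth makes $Q$ true propositionally, and ask for (b) only on $J$. In
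(ii $\Rightarrow$ iii), take for $J$ the atoms that are true on the play. In the
degenerate case, evaluate $\psi$ on the one-element structure whose non-empty
relations are just those mentioned in $\varphi$.

The model $\cT$ is infinite, and the step (i $\Rightarrow$ ii) relies on its being
an admissible model. For entailment over finite structures we refer the reader
to~\cite{BM}.

\end{document}
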